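# Sharp oscillation bounds for an inertial system with Hessian-driven damping and a convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Φ be a proper lower semicontinuous convex function that attains its minimum on a real Hilbert space H. For α > 0 and β ≥ 0, we consider the system

$$\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0,$$

read in first-order form when Φ is not smooth. We strengthen the weak convergence of its trajectories to a uniform estimate. In any fixed direction, a trajectory makes at most R²/ε² jumps of size ε. The explicit constant R depends only on α, β, the initial energy and the initial distance to the minimizers. In particular, every coordinate has finite p-variation for p > 2.

More generally, we bound the sum of N increments of Tx for every bounded operator T into a Hilbert space. When H is infinite-dimensional, this bound is optimal within a factor 4 for every T and N. In that case a coordinate can also have infinite 2-variation, even for smooth Φ. With another constant, the upper bound extends to the damping r/t, for r ≥ 3 and t ≥ t₀ > β.

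*MSC:* 34G25; 37N40; 47H05; 90C25

*Keywords:* Hessian-driven damping; Weak convergence; Jump inequalities; p-variation; Self-contracted curves

## 1. Introduction

Consider a convex function Φ on a real Hilbert space H, with a nonempty set S of minimizers, and the evolution equation

$$\text{(DIN)}\qquad \ddot x(t)+\alpha\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0 .$$

Alvarez, Attouch, Bolte and Redont [2, Theorem 5.1] proved that every trajectory converges weakly to a point of S. They assume that α, β > 0 and that ∇²Φ is Lipschitz continuous on bounded sets. The aim of this paper is to find the sharp quantitative form of that theorem.

Weak convergence was first established by Bruck [10] for the steepest descent equation

$$\text{(SD)}\qquad \dot x+\nabla\Phi(x)=0,$$

and then by Alvarez [1] for the heavy ball, which is (DIN) with β = 0. Attouch, Maingé and Redont [4] extended the theorem of [2] to lower semicontinuous convex potentials. Vanishing damping r/t with r > 3 is treated in [5, 3]. The critical value r = 3, with β = 0, was settled by Jang and Ryu [14]; see also [7].

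The convergence of x(t) in these results is qualitative. No uniform rate in time is possible, as the functions ηx² on ℝ show when η → 0. For (SD) in finite dimension, the length of a trajectory is bounded by a dimensional constant times its diameter [18, 11]. Baillon's example [6] rules out such a bound in Hilbert space. Proof mining provides rates of metastability for related convergence theorems [15, 16], but such rates do not in general bound the number of oscillations.

To measure oscillations, we set, for a curve f,

$$V_N(f)=\sup\Big\{\sum_{k=1}^N|f(t_k)-f(s_k)|\ :\ s_1\le t_1\le s_2\le\dots\le s_N\le t_N\Big\}.$$

We say that f makes N *jumps of size* ε if the N terms of one such sum are all at least ε. For a bounded linear operator T from H to a Hilbert space, we set

$$\|T\|_N=\sup\Big\{\Big(\sum_{i=1}^m|Tf_i|^2\Big)^{1/2}:\ m\le N,\ f_1,\dots,f_m\text{ orthonormal}\Big\}.$$

For example, ‖⟨·,e⟩‖_N = |e|.

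Our main result, Theorem 3.1, holds for α > 0, β ≥ 0 and any proper lower semicontinuous convex Φ with S ≠ ∅. It states that

$$V_N(Tx)\le R\,\sqrt N\,\|T\|_N, \tag{1}$$

where R involves neither the dimension nor any modulus of regularity or growth of Φ. Taking T of rank one, we recover the theorem of [2], together with a bound R²/ε² on the number of jumps in any direction. We know of no earlier estimate of this kind, even for (SD).

When H is infinite-dimensional, Theorem 4.1 shows that (1) is optimal within a factor 4, for every T and N. It also exhibits a trajectory that attains the asymptotic constant found in Theorem 3.1.

The usual route to weak convergence, through the distances to S and Opial's lemma, cannot by itself give (1). Indeed, the planar spirals e^{(−η+i)t} approach 0 monotonically, yet make arbitrarily many large turns as η → 0. We use instead the distances to all *future points of the trajectory*, an idea borrowed from the theory of self-contracted curves [18, 11]. The key step is to deduce that the increments of x are almost orthogonal. The form of the conclusion is modelled on the variation and jump inequalities of martingale and ergodic theory [17, 8].

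Section 2 collects the Liapounov functions. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 deals with vanishing damping.

## 2. Trajectories and Liapounov functions

From now on α > 0, β ≥ 0, and Φ satisfies

$$(\mathcal H)\qquad \Phi:H\to\mathbb R\cup\{+\infty\}\ \text{is convex and lower semicontinuous},\quad S\ne\emptyset,\quad \min\Phi=0 .$$

The last condition is only a normalization. We call x a *trajectory* of (DIN) if x ∈ W^{1,2}_loc([0,∞);H) and there exist v ∈ W^{1,2}_loc([0,∞);H) and g ∈ L²_loc([0,∞);H) such that, almost everywhere,

$$\dot x+\beta g=v,\qquad \dot v+\alpha\dot x+g=0,\qquad g\in\partial\Phi(x). \tag{2}$$

Classical solutions are trajectories, with g = ∇Φ(x). For β > 0, (2) is the first-order system of [2, Section 6] after a linear change of variables. See [4] for existence in the nonsmooth case.

By the chain rule [9, Lemme 3.3], these regularity assumptions and the inclusion g ∈ ∂Φ(x) imply that Φ(x) is locally absolutely continuous, with derivative ⟨g,ẋ⟩.

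Along a trajectory, and for z ∈ H, define

$$E=(1+\alpha\beta)\Phi(x)+\tfrac12|v|^2,\qquad u=x+\frac v\alpha,\qquad W_z=\tfrac12|u-z|^2+\frac{\Phi(x)}{\alpha^2},\qquad F_z=W_z+\frac{E}{2\alpha^2}.$$

The energy E is that of [2]. We also write

$$\rho(t)=\frac2\alpha\sqrt{(1+\alpha\beta)E(t)},\qquad D(t)=\sup_{\sigma\ge t}|x(\sigma)-x(t)| .$$

These definitions give

$$\frac{|v|^2+2\Phi(x)}{\alpha^2}\le\frac{2E}{\alpha^2}\le\frac{\rho^2}2. \tag{3}$$

**Proposition 2.1.** *Every trajectory has the following properties.*

(i) *E is nonincreasing, and*

$$\dot E=-\alpha|\dot x|^2-\beta|g|^2,\qquad |v|^2\le-\frac{1+\alpha\beta}{\alpha}\,\dot E. \tag{4}$$

(ii) *W_z is nonincreasing for z ∈ S. Moreover, E(t) → 0 and D(0) ≤ 2 dist(x(0),S) + √2 ρ(0).*

(iii) *If z = x(σ), then F_z is nonincreasing on [0,σ].*

**Proof.** (i) By (2),

$$\dot E=(1+\alpha\beta)\langle g,\dot x\rangle-\langle\alpha\dot x+g,\dot x+\beta g\rangle=-\alpha|\dot x|^2-\beta|g|^2 .$$

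The Cauchy–Schwarz inequality gives |ẋ+βg|² ≤ (1/α+β)(α|ẋ|²+β|g|²), which is the second assertion.

(ii) We have u̇ = −g/α. Hence, for every z ∈ dom Φ,

$$\dot W_z=-\frac1\alpha\langle g,x-z\rangle-\frac\beta{\alpha^2}|g|^2\le\frac{\Phi(z)-\Phi(x)}\alpha. \tag{5}$$

Taking z ∈ S shows that W_z is nonincreasing and that Φ(x) is integrable. By (4), |v|² is integrable too. Thus E is integrable and nonincreasing, so it tends to 0.

Let z be the projection of x(0) on S, and put d = |x(0)−z|. By (3),

$$|u(t)-z|^2\le2W_z(0)\le\big(d+\rho(0)/\sqrt2\big)^2,\qquad |x(t)-u(t)|\le\rho(0)/\sqrt2 .$$

The bound on D(0) follows from the triangle inequality.

(iii) For t ≤ σ we have (1+αβ)Φ(z) ≤ E(σ) ≤ E(t). With (4), this gives

$$\Phi(z)-\Phi(x(t))\le\frac{|v(t)|^2}{2(1+\alpha\beta)}\le-\frac{\dot E(t)}{2\alpha}$$

for almost every such t. Inserting this in (5) yields Ḟ_z ≤ 0. □

## 3. Oscillations of the trajectories: upper bounds

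### 3.1. Almost orthogonality of the increments

We write Var_I for the total variation on an interval I.

**Lemma 3.1.** *Let x = y + w, where y, w : [t₀,∞) → H are locally absolutely continuous. Suppose that M, Q ≥ 0 satisfy:*

(a) *for all t₀ ≤ s ≤ t, the vector Δ = x(t) − x(s) obeys* $|\Delta|^2+2\operatorname{Var}_{[t_0,s]}\langle y,\Delta\rangle\le M^2$;

(b) $4\int_{t_0}^\infty|w||\dot w|\le Q^2$.

*Then V_N(Tx) ≤ (M+2Q)√N ‖T‖_N for all T and N.*

**Proof.** Fix s₁ ≤ t₁ ≤ … ≤ s_N ≤ t_N, and put

$$\Delta_k=x(t_k)-x(s_k),\qquad \omega_k=w(t_k)-w(s_k),\qquad \Gamma=\sum_{j,k=1}^N|\langle\Delta_j,\Delta_k\rangle| .$$

Let (f_i) be an orthonormal basis of the span of the Δ_k. Choose vectors ζ_k with |ζ_k| ≤ 1 and ⟨TΔ_k,ζ_k⟩ = |TΔ_k|. Then

$$\sum_k|T\Delta_k|=\sum_i\Big\langle Tf_i,\sum_k\langle\Delta_k,f_i\rangle\zeta_k\Big\rangle\le\|T\|_N\Big(\sum_{j,k}\langle\Delta_j,\Delta_k\rangle\langle\zeta_j,\zeta_k\rangle\Big)^{1/2}\le\|T\|_N\sqrt\Gamma. \tag{6}$$

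It remains to estimate Γ.

Real numbers satisfy $(a-b)^2\le2\big|a|a|-b|b|\big|$. Apply this to the values at s_k and t_k of the component of w along ω_k. We get $|\omega_k|^2\le4\int_{s_k}^{t_k}|w||\dot w|$, so that Σ|ω_k| ≤ Q√N by (b). Using (6) for the functionals ⟨·,ω_k⟩, we deduce

$$\sum_{j,k}|\langle\omega_k,\Delta_j\rangle|\le Q\sqrt{N\Gamma}.$$

For k < j, the intervals [s_k,t_k] lie in [t₀,s_j] and do not overlap. Therefore

$$\Gamma\le\sum_j\Big(|\Delta_j|^2+2\operatorname{Var}_{[t_0,s_j]}\langle y,\Delta_j\rangle\Big)+2\sum_{j,k}|\langle\omega_k,\Delta_j\rangle|\le NM^2+2Q\sqrt{N\Gamma}.$$

It follows that √Γ ≤ (M+2Q)√N. □

We shall take for y a moving average of u.

**Lemma 3.2.** *Let u be locally absolutely continuous, let a be a positive continuous function, and define y by ẏ = a(t)(u−y), y(t₀) = u(t₀). Then, for every Δ ∈ H and s ≥ t₀,*

$$\operatorname{Var}_{[t_0,s]}\langle y,\Delta\rangle\le\operatorname{Var}_{[t_0,s]}\langle u,\Delta\rangle .$$

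**Proof.** The function m = |⟨u−y,Δ⟩| vanishes at t₀ and satisfies ṁ + am ≤ |⟨u̇,Δ⟩| almost everywhere. Since am = |⟨ẏ,Δ⟩|, integration gives the result. □

### 3.2. The main estimate

**Theorem 3.1.** *Let Φ satisfy (ℋ), let α > 0 and β ≥ 0, and let x be a trajectory of* (DIN). *Set*

$$R=3\operatorname{dist}(x(0),S)+\frac{14}\alpha\sqrt{(1+\alpha\beta)E(0)} .$$

(i) *For every N ≥ 1 and every bounded linear operator T from H to a Hilbert space,*

$$V_N(Tx)\le R\sqrt N\,\|T\|_N .$$

(ii) *For every unit vector e and every ε > 0, the function ⟨x,e⟩ makes at most R²/ε² jumps of size ε. For p > 2 and any nonoverlapping intervals [s_k,t_k],*

$$\sum_k|\langle x(t_k)-x(s_k),e\rangle|^p\le R^p\sum_{k\ge1}k^{-p/2}.$$

(iii) *x(t) converges weakly to some x_∞ ∈ S, and δ = lim |x(t)−x_∞| exists. For every T ≠ 0,*

$$\limsup_{N\to\infty}\frac{V_N(Tx)}{\sqrt N\,\|T\|_N}\le2\delta .$$

**Proof.** (i) Write D = D(0) and ρ = ρ(0). Define y by ẏ = α(u−y), y(0) = u(0), and put w = x − y. We check the two hypotheses of Lemma 3.1.

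Let s ≤ t, z = x(s), z′ = x(t) and Δ = z′ − z. The function ⟨u,Δ⟩ differs from F_z − F_{z′} by a constant. Both F_z and F_{z′} are nonnegative, and they are nonincreasing on [0,s] by Proposition 2.1(iii). Hence

$$\operatorname{Var}_{[0,s]}\langle u,\Delta\rangle\le F_z(0)+F_{z'}(0)-F_{z'}(s).$$

By (3), both 2F_z(0) and 2F_{z′}(0) are at most

$$D^2+\sqrt2D\rho+\tfrac34\rho^2\le(D+\rho)^2 .$$

Since |Δ| ≤ 2D, we also have

$$2F_{z'}(s)\ge|v(s)/\alpha-\Delta|^2\ge|\Delta|^2-2\sqrt2\,D\rho .$$

Lemma 3.2 now yields

$$|\Delta|^2+2\operatorname{Var}_{[0,s]}\langle y,\Delta\rangle\le2(D+\rho)^2+2\sqrt2D\rho\le2(D+2\rho)^2 .$$

So (a) holds with M = √2(D+2ρ).

Next, ẋ = α(u−x) − βg. Thus ẇ + αw = −βg, with w(0) = −v(0)/α. Squaring this equation, integrating and using (4), we find

$$\int_0^\infty\big(|\dot w|^2+\alpha^2|w|^2\big)\le\beta^2\int_0^\infty|g|^2+\alpha|w(0)|^2\le\Big(\beta+\frac2\alpha\Big)E(0),$$

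where the term in g is absent if β = 0. Consequently

$$4\int_0^\infty|w||\dot w|\le\frac{(2\alpha\beta+4)E(0)}{\alpha^2}\le\rho^2 .$$

So (b) holds with Q = ρ, and M + 2Q ≤ √2 D + 5ρ.

The system is autonomous, so the same argument applies from any time τ ≥ 0:

$$V_N\big(Tx|_{[\tau,\infty)}\big)\le\big(\sqrt2\,D(\tau)+5\rho(\tau)\big)\sqrt N\,\|T\|_N. \tag{7}$$

For τ = 0, Proposition 2.1(ii) bounds the constant by 2√2 dist(x(0),S) + 7ρ(0) ≤ R.

(ii) By (i), the existence of N jumps of size ε implies Nε ≤ R√N. This proves the first assertion. It also shows that, in any finite family of increments over nonoverlapping intervals, the k-th largest is at most R/√k. The second assertion follows.

(iii) By (ii), each ⟨x(t),e⟩ satisfies the Cauchy criterion as t → ∞. Since x is bounded, it has a weak limit x_∞. Since Φ(x(t)) → 0 and Φ is weakly lower semicontinuous, x_∞ ∈ S. The function W_{x_∞} converges and E → 0, so |u−x_∞| and |x−x_∞| have a common limit δ.

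We claim that limsup_{τ→∞} D(τ) ≤ √2 δ. For τ₀ ≤ τ ≤ σ, Proposition 2.1(iii) gives

$$|u(\tau)-x(\sigma)|^2\le2F_{x(\sigma)}(\tau_0)\le|u(\tau_0)-x(\sigma)|^2+3E(\tau_0)/\alpha^2 .$$

As σ → ∞, the first term on the right tends to |u(τ₀)−x_∞|² + δ². Since u − x → 0, we obtain

$$\limsup_{\tau\to\infty}D(\tau)^2\le|u(\tau_0)-x_\infty|^2+\delta^2+3E(\tau_0)/\alpha^2 .$$

Letting τ₀ → ∞ proves the claim.

Finally, for every τ,

$$V_N(Tx)\le\|T\|\int_0^\tau|\dot x|+V_N\big(Tx|_{[\tau,\infty)}\big),$$

and ‖T‖ ≤ ‖T‖_N. Divide by √N‖T‖_N and apply (7). Letting N → ∞ and then τ → ∞ completes the proof. □

Since ‖T‖_N never exceeds the Hilbert–Schmidt norm of T, part (i) also controls jumps in norm.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, if T is Hilbert–Schmidt, then Tx makes at most ‖T‖²_{HS}R²/ε² jumps of size ε. In particular, if dim H = n, then x makes at most nR²/ε² such jumps.*

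**Remark.** Along (SD), the function |x(·)−x(σ)| is nonincreasing on [0,σ], and D(0) ≤ 2 dist(x(0),S). The argument above then applies with u = y = x, w = 0 and F_z = ½|x−z|². It gives (1) with R = 2√2 dist(x(0),S).

## 4. Oscillations of the trajectories: lower bounds

Let 𝒞 be the class of convex C^∞ functions on H with min Φ = Φ(0) = 0 and with bounded derivatives of every positive order. These functions satisfy the hypotheses of [2, Theorem 5.1]. For them, (2) is a globally Lipschitz differential equation.

We shall make a trajectory visit prescribed points near the unit sphere. The device of turning slowly into new dimensions, with little loss of norm, comes from the counterexamples of Baillon [6] and Hundal [13]. For (SD) in finite dimension, the realization of prescribed curves is studied in [12].

### 4.1. Following a polygon

**Lemma 4.1.** *There is a constant C, depending only on α and β, such that any two trajectories x, x̃ for the same Φ satisfy*

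$$\sup_{t\ge0}|x(t)-\tilde x(t)|^2\le C\big(|x(0)-\tilde x(0)|^2+E(0)+\tilde E(0)\big).$$

**Proof.** Put X = x − x̃, Y = v − ṽ and k = (α/2)|X|² + ⟨X,Y⟩. By (2) and the monotonicity of ∂Φ,

$$\dot k=-\langle g-\tilde g,X\rangle+\langle\dot X,Y\rangle\le|\dot X||Y| .$$

By (4), the quantities ∫|Ẋ|², ∫|Y|² and sup|Y|² are each at most a constant times E(0) + Ẽ(0). Since k ≥ (α/4)|X|² − |Y|²/α, the estimate follows by integration. □

**Lemma 4.2.** *Let (p_i)_{i≥0} be a bounded sequence such that, for every i,*

$$\sup\big\{\langle p_i-p_{i+1},\,z-p_{i+1}\rangle:\ z=0\ \text{ or }\ z=p_j,\ j\ge i+2\big\}<0. \tag{8}$$

*Let ε_i > 0. Then there exist Φ ∈ 𝒞 with Φ(p₀) ≤ ε₀, and times 0 = τ₀ < τ₁ < … → ∞, such that the trajectory with x(0) = p₀, v(0) = 0 satisfies |x(τ_i) − p_i| ≤ 2ε_i for all i.*

**Proof.** Decrease ε_i so that (8) remains true when p_i is replaced by any point within distance ε_i of it. Fix a smooth function h : ℝ → ℝ that vanishes on (−∞,0] and is positive on (0,∞), with 0 ≤ h″ ≤ 1 and h″ compactly supported.

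We construct functions Φ_n ∈ 𝒞 inductively. Each is a finite sum of terms c·h(⟨·−p,ν⟩), with c > 0 and |ν| = 1. Let x_n be the trajectory of Φ_n issued from (p₀,0). It stays in a finite-dimensional space, so by Theorem 3.1 it converges in norm to a zero p̃_n of Φ_n. We require:

- Φ_n(p_j) = 0 for all j ≥ n;
- |p̃_n − p_n| < ε_n and |x_n(τ_n) − p_n| < ε_n.

We start from Φ₀ = 0 and τ₀ = 0. Given Φ_n, the choice of ε_n ensures that ℓ = |p̃_n − p_{n+1}| is positive. Set

$$\nu=(\tilde p_n-p_{n+1})/\ell,\qquad \varphi=h(\langle\cdot-p_{n+1},\nu\rangle),\qquad \Phi_{n+1}=\Phi_n+c\varphi,$$

where c ∈ (0,α²/4] is to be chosen. Again by the choice of ε_n, the function φ vanishes at 0 and at every p_j with j ≥ n+1.

*A straight trajectory.* Let x̃ be the trajectory of cφ issued from (p̃_n,0). Then x̃ = p_{n+1} + ξν and ũ = p_{n+1} + χν, where

$$\dot\xi=\alpha(\chi-\xi)-\beta c\,h'(\xi),\qquad\dot\chi=-\frac c\alpha h'(\xi),\qquad\xi(0)=\chi(0)=\ell .$$

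Put ζ = χ − ξ/2. As long as ξ > 0, we have 0 ≤ h′(ξ) ≤ ξ, and hence

$$\dot\zeta\ge-\frac\alpha2\zeta+\Big(\frac\alpha4-\frac c\alpha\Big)\xi\ge-\frac\alpha2\zeta,\qquad \dot\xi\ge\alpha\zeta-\Big(\frac\alpha2+\beta c\Big)\xi .$$

So ζ and ξ remain positive for all time. Moreover χ ≤ ℓ, whence ξ̇ ≤ α(ℓ−ξ) and ξ ≤ ℓ. By Proposition 2.1, h(ξ) → 0, so ξ → 0.

Thus x̃ stays on the segment [p̃_n,p_{n+1}] and tends to p_{n+1}. The nonnegative convex function Φ_n vanishes at both endpoints, so ∇Φ_n = 0 on this segment. Therefore x̃ is also a trajectory of Φ_{n+1}. Its initial energy is (1+αβ)c·h(ℓ).

*Choice of c.* For τ large, |x_n(τ) − p̃_n| and the energy of x_n at time τ are as small as we wish. Fix such a τ. By continuous dependence on [0,τ], the same holds for x_{n+1} when c is small. Lemma 4.1, applied to x_{n+1}(τ+·) and x̃, then gives |p̃_{n+1} − p_{n+1}| < ε_{n+1} for all small c.

We take c so small that, in addition,

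$$c\le2^{-n},\qquad c\,\varphi(p_0)\le2^{-n-1}\varepsilon_0,\qquad\sup_{[0,\tau_n]}|x_{n+1}-x_n|\le2^{-n-1}\min_{i\le n}\varepsilon_i .$$

A sufficiently large τ_{n+1} > τ_n + 1 completes the induction step.

*Passage to the limit.* The Φ_n converge to some Φ ∈ 𝒞 with Φ(p₀) ≤ ε₀, and their derivatives of each positive order converge uniformly. Hence x_n converges locally uniformly to the trajectory x of Φ. Summing the last bound over n ≥ i gives |x(τ_i) − x_i(τ_i)| ≤ ε_i, and the lemma follows. □

### 4.2. Following a sequence on the sphere

**Proposition 4.1.** *Let (d_k)_{k≥0} be distinct unit vectors that tend weakly to 0 and whose closed span has infinite codimension. Suppose that*

$$\langle d_k,d_j\rangle\le\langle d_{k+1},d_j\rangle\qquad\text{for all }j>k. \tag{9}$$

*Let η ∈ (0,1) and ε_k > 0. Then there exist numbers 1 = r₀ > r₁ > … ≥ 1−η, a function Φ ∈ 𝒞 with Φ(d₀) ≤ η, and times 0 = t₀ < t₁ < … → ∞ with the following property. The trajectory with x(0) = d₀, v(0) = 0 satisfies*

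$$|x(t_k)-r_kd_k|\le\varepsilon_k\qquad\text{for all }k .$$

**Proof.** Choose orthonormal vectors o_k orthogonal to all the d_j. Join d_k to d_{k+1} by the semicircle

$$\gamma_k(\theta)=\frac{1+\cos\theta}2\,d_k+\frac{1-\cos\theta}2\,d_{k+1}+\frac{\sin\theta}2\,|d_{k+1}-d_k|\,o_k,\qquad0\le\theta\le\pi,$$

which lies on the unit sphere. Divide it into m_k equal arcs. If γ, γ′ are consecutive division points, then a_k = 1 − ⟨γ,γ′⟩ is positive and is O(m_k^{−2}).

The d_j are distinct and weakly null. So there is b_k ∈ (0,1) with b_k ≤ 1 − ⟨d_{k+1},d_j⟩ for all j ≥ k+2. Put λ_k = 1 − a_k/b_k. We choose the m_k so large that λ_k > 0 and $\prod_k\lambda_k^{m_k}\ge1-\eta$.

Let γ, γ′ be consecutive division points of γ_k, and put n = γ − λ_kγ′. Then ⟨n,γ′⟩ = a_k(1/b_k − 1) > 0. We claim that every point q of the path, from γ′ onwards, satisfies

$$\langle n,q\rangle\le\langle n,\gamma'\rangle,\quad\text{that is,}\quad 1-\langle\gamma,q\rangle\ge a_k+\lambda_k\big(1-\langle\gamma',q\rangle\big). \tag{10}$$

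There are three cases.

1. *The point q lies on γ_k.* Then |γ−q|² ≥ |γ−γ′|² + |γ′−q|², because the three points lie in this order on a semicircle. This implies (10).
2. *We have q = d_j with j ≥ k+2.* By (9), ⟨γ_k(θ),q⟩ is nondecreasing in θ. Hence b = 1 − ⟨γ′,q⟩ satisfies b ≥ b_k, and 1 − ⟨γ,q⟩ ≥ b ≥ a_k + λ_k b.
3. *The point q lies on γ_l with l > k.* Then q is a convex combination of d_l and d_{l+1}, plus a multiple of o_l. Since ⟨n,o_l⟩ = 0, the first two cases give (10).

Now list all the division points in order, and multiply them by positive scalars to obtain a sequence (p_i). The first scalar is 1, and each step along γ_k multiplies the scalar by λ_k. The sequence (p_i) contains points r_kd_k with 1 = r₀ > r₁ > … ≥ 1−η.

It remains to verify (8). Write p_i = σγ and p_{i+1} = σλ_kγ′. Each z in (8) has the form σλ_kμq, with q as in (10) and

$$0\le\mu\le\mu_0:=|p_{i+2}|/|p_{i+1}|<1 .$$

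Therefore

$$\langle p_i-p_{i+1},z-p_{i+1}\rangle=\sigma^2\lambda_k\big(\mu\langle n,q\rangle-\langle n,\gamma'\rangle\big)\le-\sigma^2\lambda_k(1-\mu_0)\langle n,\gamma'\rangle<0 .$$

Lemma 4.2, with sufficiently small tolerances, gives the result. □

### 4.3. Optimality of Theorem 3.1

**Theorem 4.1.** *Let H be infinite-dimensional, α > 0 and β ≥ 0. Let R and δ be as in Theorem 3.1.*

(i) *For every T ≠ 0 and N ≥ 1, there exist Φ ∈ 𝒞 and a trajectory with R > 0 and*

$$V_N(Tx)\ge\tfrac14R\sqrt N\,\|T\|_N .$$

(ii) *There exist Φ ∈ 𝒞, a trajectory with δ > 0, and a unit vector e such that*

$$\lim_{N\to\infty}\frac{V_N(\langle x,e\rangle)}{\sqrt N}=2\delta .$$

*The function ⟨x,e⟩ has infinite 2-variation, and it makes at least (1−o(1))δ²/ε² jumps of size ε as ε → 0.*

**Proof.** (i) Fix η ∈ (0,1). Choose orthonormal vectors f₁,…,f_N with Σ|Tf_k|² ≥ (1−η)²‖T‖²_N. Every real symmetric matrix is orthogonally similar to one with constant diagonal, so we may assume that the |Tf_k| are all equal.

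Extend this family to an orthonormal sequence (f_k)_{k≥0} whose closed span has infinite codimension. Put d_k = ±f_k, choosing the signs successively so that ⟨Td_k,Td_{k−1}⟩ ≤ 0. Then (9) holds, and

$$\sum_{k=1}^N|T(d_k-d_{k-1})|\ge\sum_{k=1}^N|Tf_k|\ge(1-\eta)\sqrt N\,\|T\|_N .$$

Proposition 4.1 with ε_k = η provides a trajectory such that |x(t_k) − d_k| ≤ 2η. For this trajectory,

$$V_N(Tx)\ge(1-\eta)\sqrt N\,\|T\|_N-4N\eta\|T\|,\qquad R\le3+\frac{14(1+\alpha\beta)}\alpha\sqrt\eta .$$

For small η this proves the inequality. It also gives V_N(Tx) > 0, so R > 0 by Theorem 3.1.

(ii) Let e, f₁, f₂, … be orthonormal, with closed span of infinite codimension. For k ≥ 0, set

$$q_k=f_1+\dots+f_k+\tfrac12(-1)^ke,\qquad d_k=q_k/|q_k| .$$

For j ≥ k we have ⟨q_k,q_j⟩ = k + (−1)^{k+j}/4. Hence, for j > k,

$$\langle d_k,q_j\rangle\le\sqrt{k+\tfrac14}\le\frac{k+\frac34}{\sqrt{k+\frac54}}\le\langle d_{k+1},q_j\rangle .$$

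So (9) holds. The d_k are distinct and weakly null, and we apply Proposition 4.1 with η = 1/2 and ε_k = 1/(k+1).

The resulting trajectory has x_∞ = 0 and δ = lim r_k > 0. Moreover

$$\langle x(t_k),e\rangle=\frac{(-1)^kr_k}{\sqrt{4k+1}}+O(1/k),\qquad\text{so}\qquad|\langle x(t_{k+1})-x(t_k),e\rangle|\sim\frac\delta{\sqrt k}.$$

This proves the assertions on the 2-variation and on the jumps. It also gives liminf V_N(⟨x,e⟩)/√N ≥ 2δ. The reverse inequality for the upper limit is Theorem 3.1(iii). □

## 5. Application to vanishing damping

We finally replace α by r/t in (2), and consider trajectories on [t₀,∞) with the same regularity as before. This is the system of [5]. For β = 0 it is the continuous model of Nesterov's method [21]. In that case a convergent trajectory can have infinite length when r = 3 [20], and convergence can fail when r < 3 [19].

**Theorem 5.1.** *Let Φ satisfy (ℋ), and let r ≥ 3, β ≥ 0 and t₀ > β. Let x be a trajectory on [t₀,∞) with damping r/t. For z\* ∈ S, set*

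$$w_0=\frac{t_0v(t_0)}{r-1},\qquad K=\frac{t_0^2\,\Phi(x(t_0))}{(r-1)^2}+\frac{t_0\,|x(t_0)+w_0-z^*|^2}{2(t_0-\beta)},\qquad L=|w_0|^2+(r-1)K .$$

*Then assertions* (i) *and* (ii) *of Theorem 3.1 hold with R = 13√L.*

**Proof.** We use the Liapounov function of [21, 5], with an arbitrary reference point z ∈ dom Φ. Put

$$a=\frac{r-1}t,\qquad c=\frac{t-\beta}{r-1},\qquad B=\frac ca,\qquad u=x+\frac va,\qquad W_z=B\,\Phi(x)+\tfrac12|u-z|^2 .$$

The equations give u̇ = −cg. Since r ≥ 3, we have Ḃ − c ≤ β/(r−1)². Consequently

$$\dot W_z=\dot B\,\Phi(x)-c\langle g,x-z\rangle-\beta B|g|^2\le\frac{\beta\,\Phi(x)}{(r-1)^2}+c\,\Phi(z)-\beta B|g|^2. \tag{11}$$

Let μ = t/(t−β). By (11), the derivative of μW_{z\*} is at most −βt²|g|²/(r−1)². The value of μW_{z\*} at t₀ is K. Hence

$$\Phi(x(t))\le\frac{(r-1)^2K}{t^2},\qquad|u-z^*|^2\le2K\le L,\qquad\int_{t_0}^\infty\frac{\beta^2|g|^2}a\le(r-1)K, \tag{12}$$

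where the last bound uses β < t.

Define y as in Lemma 3.2, and put w = x − y. Then ẇ = −aw − βg and w(t₀) = −w₀. The derivative of |w|² is therefore at most −a|w|² + β²|g|²/a. By (12), it follows that |w|² ≤ L and ∫a|w|² ≤ L. Thus

$$\int_{t_0}^\infty|w||\dot w|\le\int_{t_0}^\infty\big(a|w|^2+\beta|g||w|\big)\le2L .$$

So hypothesis (b) of Lemma 3.1 holds with Q² = 8L. Since y is an average of values of u, we also obtain |x − z\*| ≤ 2√L.

Now let z = x(σ) with σ ≥ s. On [t₀,s], (11) and (12) give

$$\dot W_z\le\frac{\beta K}{t^2}+\frac{(r-1)Kt}{s^2}.$$

The integral of the right-hand side over [t₀,s] is at most K + (r−1)K/2 ≤ L. In addition, W_z ≥ 0 and

$$W_z(t_0)\le2K+|z-z^*|^2\le5L .$$

Hence the variation of W_z on [t₀,s] is at most 7L.

For Δ = x(t) − x(s) with t ≥ s, the function ⟨u,Δ⟩ differs from W_{x(s)} − W_{x(t)} by a constant. Its variation on [t₀,s] is thus at most 14L, while |Δ|² ≤ 16L. By Lemma 3.2, hypothesis (a) holds with M² = 44L.

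Since √44 + 2√8 < 13, Lemma 3.1 gives (i). Assertion (ii) follows from (i) as in Theorem 3.1. □
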